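# Dimension-free Confidence Sets of Optimal Size for Extrinsic Means on Spheres, Projective Spaces and Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence balls for the extrinsic mean on spheres and on real and complex Grassmann manifolds which keep their level for every distribution and every sample size. They adapt to the sample covariance, and neither their radius nor the required gap between sample eigenvalues carries a dimension factor. Above a threshold sample size, their radius is optimal up to an absolute constant at each individual distribution, among all valid balls around the extrinsic sample mean. On spheres and projective spaces this threshold is also optimal, for every value of the Euclidean mean. A variant attains the radius of the classical asymptotic ball.

## 1 Introduction and definitions

Directions, axes and landmark shapes are points of spheres, projective spaces or Grassmann manifolds, and their location is commonly summarised by the extrinsic mean (Mardia and Jupp, 2000). We ask how accurately this mean can be located from a finite sample when nothing is known about the distribution.

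Let $M$ be the set of orthogonal projections of rank $m$ in $\mathbb R^N$ or $\mathbb C^N$, $1\le m<N$. Projective spaces correspond to $m=1$, and spheres will be embedded in Section 4. We write $|\cdot|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its real inner product, $\|\cdot\|$ for the operator norm and the length of vectors, and $[X,Y]=XY-YX$. The letters $c,C$ denote positive absolute constants which may change from line to line.

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on $M$, Euclidean mean $A$ and sample mean $\bar Z$. If $\pi(B)$ denotes the set of points of $M$ nearest to $B$, the extrinsic population and sample means are $\mu=\pi(A)$ and $\hat\mu=\pi(\bar Z)$. A $(1-\alpha)$-confidence set must contain $\mu$ with probability at least $1-\alpha$ under every $P$. Throughout,
$$L=\log(5/\alpha),\qquad \varepsilon=L/n .$$

Consider a law on $M$ whose mean $B$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For $l\le\min(m,N-m)$ put $g_l=\lambda_{m+1-l}-\lambda_{m+l}$, and let
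$$g=g_1,\qquad U^2=\sum_l g_l^{-2},\qquad \sigma^2=\|B-B^2\| .$$
The set $\pi(B)$ is a single point exactly when $g>0$. In an eigenbasis of $B$, the derivative $\mathcal L$ of $\pi$ at $B$ is then
$$(\mathcal LH)_{ij}=\frac{H_{ij}}{|\lambda_i-\lambda_j|}\ \text{ if exactly one of } i,j \text{ is at most } m,\qquad (\mathcal LH)_{ij}=0\ \text{ otherwise.}$$
For $Z$ drawn from the law, $\mathcal LZ$ is centred. Its covariance operator $\Gamma$ is the usual asymptotic covariance of the extrinsic sample mean (Bhattacharya and Patrangenaru, 2005). With an absolute constant $K$ fixed in Theorem 1, set
$$s^2=\operatorname{tr}\Gamma,\qquad w^2=\|\Gamma\|,\qquad r^2=\frac{s^2+2Lw^2}{n}+K^2\varepsilon^2U^2 .$$
We say that the law satisfies the *gap condition* $\mathrm G(a)$ if
$$g\ge a\,(\sigma\sqrt\varepsilon+\varepsilon).$$
Quantities computed from the empirical law carry a hat.

Hotz and Kelma (2016) obtained non-asymptotic confidence sets by projecting a Chebyshev region for $A$. In our normalisation they require $\hat g\ge\sqrt2\,e_n$, and their radius is at least $e_n/\hat g$, where
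$$e_n^2=\frac{\operatorname{tr}(\bar Z-\bar Z^2)}{\alpha n}+\frac m{(\alpha n)^2}.$$
They asked for smaller sets which use the sample covariance.

Better regions for $A$ have been found since. There are empirical Bernstein balls in Hilbert norm (Martinez-Taboada and Ramdas, 2024) and in operator norm (Wang and Ramdas, 2024; Martinez-Taboada and Ramdas, 2026), as well as ellipsoids with the chi-square limit (Ramdas and Martinez-Taboada, 2026). The operator-norm bounds contain the logarithm of an ambient or intrinsic dimension. After projection, each of these regions can be too large by a power of $N$, see Section 6.

Normal and bootstrap approximations for spectral projectors (Koltchinskii and Lounici, 2017; Naumov et al., 2019; Jirak and Wahl, 2022) work with $\Gamma$ directly, but their errors depend on unknown population quantities. The sets of Miyazaki (2026) allow non-unique means, with asymptotic coverage.

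We do not pass through a region for $A$. Our results are as follows.

- If the sample satisfies $\mathrm G(K)$, the ball of radius $2\hat r$ around $\hat\mu$ may be reported (Theorem 1).
- No valid ball around $\hat\mu$ has a radius of smaller order than $r$, and ours attains this order (Theorem 4).
- The leading term of the radius can be brought down to the Gaussian quantile (Theorem 6).
- On spheres and projective spaces, our sets become informative at the smallest possible order of sample size (Corollary 7 and Theorem 8).

Section 6 applies these results to shape data, and Section 7 discusses their limits.

## 2 Confidence sets for data on Grassmann manifolds

**Theorem 1.** *There is an absolute constant $K\ge24$ such that, for all $N,m,n,P$ and $\alpha\in(0,1)$, the following holds with probability at least $1-\alpha$. If the sample satisfies $\mathrm G(K)$, then $P$ satisfies $\mathrm G(1)$, so that $\mu$ is unique, and*
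$$|\hat\mu-\mu|\le2\hat r .$$
*Thus the set $\mathcal C_n$ which equals this ball under $\mathrm G(K)$, and $M$ otherwise, is a $(1-\alpha)$-confidence set.*

The proof starts from a very large sample and deletes observations one at a time until $n$ remain. That empirical laws form a reverse martingale is classical; see Manole and Ramdas (2023) for its use with convex functionals. Here we show that deletions are unlikely to open a gap or to reduce $r$ appreciably. The observed sample therefore controls the whole path back to $P$.

We first need some linear algebra. Let $g>0$ and $p=\pi(B)$. Call a matrix *mixed* if it is fixed by the orthogonal projection $OH=pH(I-p)+(I-p)Hp$. For Hermitian $H$ and skew-Hermitian $\Omega$, comparing entries gives
$$\mathcal L[\Omega,B]=[\Omega,p],\qquad [B,\mathcal LH]=[p,H],\qquad |OH|\le|[B,H]|/g. \tag{1}$$
For mixed Hermitian $Y$, let $\Omega(Y)$ be the mixed skew-Hermitian solution of $[\Omega,B]=Y$. It satisfies $|\Omega(Y)|\le|Y|/g$. Since $\mathcal L$ is self-adjoint, (1) implies
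$$|\mathcal LH|^2\ge2\langle H,[\Omega,p]\rangle-|[\Omega,B]|^2\quad\text{for every skew-Hermitian }\Omega. \tag{2}$$
Also, $\|Z-B\|\le1$ and $\mathbf E(Z-B)^2=B-B^2$, so $\mathbf E|(Z-B)Y|^2\le\sigma^2|Y|^2$ for every fixed matrix $Y$.

Put $u=\max\{|\mathcal LH|:H=H^*,\ \|H\|\le1\}$. Then
$$\sqrt2\,U\le u\le2U,\qquad s\le2\sigma U. \tag{3}$$
Indeed, $\mathcal L$ divides the entry $(m+1-l,m+l')$ by at least $g_{\min(l,l')}$. Charging this entry to its row if $l\le l'$, and to its column otherwise, gives
$$|\mathcal LH|^2\le2\sum_lg_l^{-2}\big((H^2)_{m+1-l,m+1-l}+(H^2)_{m+l,m+l}\big),$$
which yields both upper bounds. For the lower bound, let $z_0\in M$ arise from $p$ by replacing each eigenvector $e_{m+1-l}$, $l\le\min(m,N-m)$, with $(e_{m+1-l}+e_{m+l})/\sqrt2$. Then $|\mathcal Lz_0|^2=U^2/2$, and we take $H=2z_0-I$.

**Lemma 2.** *Let $B'=B+\xi$ be Hermitian, $p'\in\pi(B')$ and $h=p'-p$.*

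*(i) We have $h-Oh=(I-2p)h^2$, and $\langle Y,\mathcal L\xi-h\rangle=\langle[\Omega(Y),\xi],h\rangle$ for mixed Hermitian $Y$.*

*(ii) If $\|\xi\|\le g/4$, then $\|h\|\le2\|\xi\|/g$ and $|h-\mathcal L\xi|\le4\|\xi\|\,|h|/g$. If, in addition, $\xi$ is random, then $\mathbf E|hY|^2\le4\|\mathbf E\xi^2\|\,|Y|^2/g^2$ for every fixed matrix $Y$.*

*Proof.* The first identity in (i) follows from $(p+h)^2=p+h$. As $p'$ commutes with $B'$, we have $\langle B',[\Omega(Y),p+h]\rangle=0$. Expanding this with (1) gives the second.

For (ii), let $R_t,R_t'$ be the resolvents of $B,B'$ at $(\lambda_m+\lambda_{m+1})/2+it$. Both have norm at most $(g^2/16+t^2)^{-1/2}$. The resolvent formula for spectral projections reads $h=-a\int_{\mathbb R} R_t'\xi R_t\,dt$, where $1/a=2\int_{\mathbb R}(1+t^2)^{-1}dt$. It gives the first bound and, by Minkowski's inequality, the last. The middle bound then follows from (i). $\square$

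Now let $Q$ be the empirical law of $k>n$ points, with mean $B$, and delete a point $Z\sim Q$. With $\tau=1/(k-1)$ and $\zeta=Z-B$, the new law and mean are
$$Q'=(1+\tau)Q-\tau\delta_Z,\qquad B'=B-\tau\zeta .$$
In the rest of this section, unprimed quantities belong to $Q$ and primed ones to $Q'$. Write $X=\mathcal LZ$ and $h=p'-p$. Let $\theta>0$ be a sufficiently small absolute constant; the constants $C$ in this section do not depend on it. Define
$$v=\sigma^2+4\varepsilon,\qquad \eta=\frac{\sqrt{\varepsilon v}}g,\qquad \rho^2=\frac{s^2}n+2\varepsilon w^2+\frac{\varepsilon^2u^2}{\theta^2}.$$
Call $Q$ *regular* if $\eta\le\theta^2$. In that case
$$\tau\le\tfrac1n\le\varepsilon\le\theta^2g,\quad \sigma\sqrt\varepsilon\le\theta^2g,\quad s\le\sqrt n\rho,\quad w\le\rho/\sqrt\varepsilon,\quad |X|\le u\le\theta\rho/\varepsilon. \tag{4}$$

A real function $W$ of the deleted point is *$a$-small* if
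$$|W|\le a\tau/\varepsilon,\qquad \mathbf EW^2\le a^2\tau^2/\varepsilon,\qquad |\mathbf EW|\le an\tau^2 .$$
The parameters add under sums. For $W\ge0$, the middle condition follows from the other two. In particular, the square of an $a$-small variable is $a^2$-small. By (4), $\tau\langle Y,X\rangle$ is $\rho|Y|$-small and $\tau^2|X|^2$ is $\rho^2$-small.

**Lemma 3.** *Let $Q$ be regular.*

*(i) We have $|h|\le(1+C\theta)\tau|X|$. For fixed Hermitian $Y$, the variable $\langle Y,h+\tau X\rangle$ is $C\theta\rho|Y|$-small.*

*(ii) $\log\eta'-\log\eta$ is bounded below by a $C$-small variable.*

*(iii) $\log\rho'-\log\rho$ is bounded below by a $C\theta$-small variable.*

*Proof.* For (i), Lemma 2(ii) gives $|h+\tau X|\le4\tau|h|/g$, and hence the first claim. In particular $|h|\le\rho$. By Lemma 2(i), $|\langle Y,h+\tau X\rangle|\le q|h|$ with
$$q=2\tau|\zeta\,\Omega(OY)|+|h(I-2p)Y| .$$
Lemma 2(ii) and (4) give $q\le4\theta|Y|\tau/\varepsilon$ and $\mathbf Eq^2\le16\theta^2|Y|^2\tau^2/\varepsilon$. This proves the first two conditions of smallness. The third follows from
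$$\mathbf E\,q|h|\le8\theta|Y|\tau^2s/\sqrt\varepsilon\le8\theta\rho|Y|n\tau^2 .$$

We record two consequences. First, $\langle Y,h\rangle$ is $C\rho|Y|$-small. Second, Lemma 2(ii) with $B$ and $B'$ exchanged gives $|h+\tau\mathcal L'\zeta|\le8\tau|h|/g$. Since $\mathcal L'Z=\mathcal L'(Z-B')=(1+\tau)\mathcal L'\zeta$ and $g\le1$, it follows that
$$|\mathcal L'Z-X|\le C\tau|X|/g. \tag{5}$$

For (ii), we use the argument behind Temple's inequality. Let $e=e_m$ and $a=e^*B'e$. The matrix $(B'-\lambda_m')(B'-\lambda_{m+1}')$ is positive semidefinite, so
$$(\lambda_m'-a)(a-\lambda_{m+1}')\le\|(B'-a)e\|^2\le\tau^2\|\zeta e\|^2 .$$
As $a-\lambda_{m+1}'\ge g/2$, we obtain
$$\lambda_m'\le\lambda_m-\tau e^*\zeta e+2\tau^2\|\zeta e\|^2/g .$$
The same argument with $e_{m+1}$ bounds $\lambda_{m+1}'$ from below. If instead $e$ is a unit eigenvector whose eigenvalue satisfies $\lambda(1-\lambda)=\sigma^2$, then
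$$\sigma'^2\ge e^*(B'-B'^2)e=\sigma^2-(1-2\lambda)\tau e^*\zeta e-\tau^2\|\zeta e\|^2 .$$
For $d\in\{g,v\}$ we have $\varepsilon\le d\le1$ and $\varepsilon\sigma^2\le d^2$. Hence $\tau e^*\zeta e/d$ and $\tau^2\|\zeta e\|^2/d^2$ are $1$-small for every fixed unit vector $e$. Therefore $g'\le g(1+W_1)$ and $v'\ge v(1+W_2)$, where the $W_i$ are $C$-small and $|W_i|\le1/2$. Now use $W-W^2\le\log(1+W)\le W$.

For (iii), consider a random pair $(H,\Omega)$ independent of $Z$, with $H$ Hermitian and $\Omega$ mixed and skew-Hermitian. Write $\tilde{\mathbf E}$ for expectation over this pair, and suppose
$$\tilde{\mathbf E}\langle H,[\Omega,p]\rangle=\tilde{\mathbf E}|[\Omega,B]|^2=t^2,\qquad \|\tilde{\mathbf E}H^2\|\le\beta^2 .$$
We claim that
$$\tilde{\mathbf E}\big\{2\langle H,[\Omega,p']\rangle-|[\Omega,B']|^2\big\}=t^2+W,\quad\text{where $W$ is } C(\theta t^2+\rho t\beta/g)\text{-small}. \tag{6}$$
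Indeed,
$$W=2\tilde{\mathbf E}\langle H,[\Omega,h]\rangle+2\tau\tilde{\mathbf E}\langle[\Omega,B],[\Omega,\zeta]\rangle-q^2,\qquad q^2=\tau^2\tilde{\mathbf E}|[\Omega,\zeta]|^2 .$$
Since $|\langle H,[\Omega,h]\rangle|\le2|\Omega||Hh|$, the first term is a fixed linear functional of $h$ of norm at most $4t\beta/g$. The second term is centred and bounded by $2tq$ in absolute value. Finally, $q\le2\theta t\tau/\varepsilon$ and $\mathbf Eq^2\le4\theta^2t^2\tau^2/\varepsilon$. This proves (6).

We apply (6) to each term of $\rho^2$. For $u$, take a fixed $H$ attaining $u$ and $\Omega=\Omega(\mathcal LH)$, so that $t=u$ and $\beta=1$. By (2) at $B'$, we have $u'^2\ge u^2+W$. By (4), $\varepsilon^2W/\theta^2$ is $C\theta\rho^2$-small.

For $s$ and $w$, take $H=z-B$ with $z\sim Q$, so that $\beta=\sigma$. Let $Y$ be a mixed unit eigenvector of $\Gamma$ for the eigenvalue $w^2$. Let $Y'$ be $[\Omega(Y),B']$ normalised to length one, so that $|Y'-Y|\le4\tau/g$. Choose $\Omega$, a weight $b$ and quadratic forms $\psi,\psi'$ as follows.

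| $t$ | $b$ | $\Omega$ | $\psi(H)$ | $\psi'(H)$ |
|---|---|---|---|---|
| $s$ | $1/n$ | $\Omega(\mathcal LH)$ | $\lvert\mathcal LH\rvert^2$ | $\lvert\mathcal L'H\rvert^2$ |
| $w$ | $\varepsilon$ | $\langle Y,\mathcal LH\rangle\,\Omega(Y)$ | $\langle Y,\mathcal LH\rangle^2$ | $\langle Y',\mathcal L'H\rangle^2$ |

In both cases $\psi'(H)$ dominates the expression in braces in (6). In the first case this is (2). In the second it follows from (1) and $x^2\ge2xy-y^2$, because $[\Omega,B']$ is a multiple of $Y'$. Centring decreases the mean of a nonnegative quadratic form, so $\int\psi'dQ\ge t^2+W$. Hence
$$t'^2\ge\int\psi'dQ'\ge(1+\tau)(t^2+W)-\tau\psi'(Z).$$
By (5), $\psi'(Z)^{1/2}\le\psi(Z)^{1/2}+C\tau|X|/g$, and therefore
$$\psi'(Z)\le(1+\theta n\tau)\psi(Z)+\frac{C\tau|X|^2}{\theta ng^2}.$$
Since $b/(ng^2)\le\theta^4$, we arrive at
$$bt'^2\ge bt^2+(1+\tau)bW-b\tau(\psi(Z)-t^2)-\theta n\tau^2b\psi(Z)-C\theta\tau^2|X|^2 .$$
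Here $b\le\varepsilon$, $0\le b\psi(Z)\le\theta^2\rho^2/\varepsilon$ and $\mathbf E\,b\psi(Z)=bt^2\le\rho^2$. Together with (4), these bounds show that each of the last four terms is $C\theta\rho^2$-small.

Adding the three estimates gives $\rho'^2\ge\rho^2(1+W)$ with a $C\theta$-small $W$. Take logarithms as in (ii). $\square$

*Proof of Theorem 1.* Extend the sample to an infinite i.i.d. sequence, and let $Q_k$ be the empirical law of its first $k$ terms, with mean $B_k$. Fix $k_0>n$ and condition on $Q_{k_0}$. By exchangeability, $Q_{k_0},Q_{k_0-1},\dots,Q_n$ arise from successive uniform deletions. Over these steps, $n\sum\tau^2\le1+1/n$. All increments below are set to zero in steps starting from a law which is not regular.

If $W$ is $a$-small, then $|LW/a|\le1$, and $e^x\le1+x+x^2$ gives $\mathbf Ee^{\pm LW/a}\le e^{2Ln\tau^2}$. By the maximal inequality for nonnegative supermartingales, all partial sums of conditionally $a$-small increments lie in $[-5a,5a]$, except with probability $2e^{-L}$. All sums over consecutive steps then lie in $[-10a,10a]$. We apply this to the variables in Lemma 3(ii) and (iii), discarding probability $4e^{-L}$.

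Suppose $Q_n$ satisfies $\mathrm G(K)$, so that $\eta_n\le2/K$. If $Q_n,\dots,Q_{k-1}$ are regular, then $\eta_{k-1}\le C\eta_n$. Since $\|B_k-B_{k-1}\|\le\varepsilon$, Weyl's inequality gives $g_k\ge g_{k-1}/2$ and $v_k\le2v_{k-1}$. Thus $\eta_k\le3\eta_{k-1}\le C/K$, with $C$ independent of $k$. Choose $K$ to be a sufficiently large multiple of $\theta^{-2}$. By induction all of $Q_n,\dots,Q_{k_0}$ are regular, and by (3)
$$\max_k\rho_k\le e^{C\theta}\rho_n\le e^{C\theta}\hat r. \tag{7}$$

It remains to add up the displacements $h$. In a regular step, let $S$ be the sum of the earlier displacements. Let $R$ be the largest value of $\rho$ in the regular steps so far, including the present one, and put $F=(1+|S|^2/R^2)^{1/2}$. Increasing $R$ cannot increase $F$. By concavity of the square root, adding $h$ to $S$ increases $F$ by at most
$$V=\langle Y,h\rangle+\frac{|h|^2}{2\rho^2},\qquad\text{where } Y=\frac S{R^2F},\quad |Y|\le\frac1\rho .$$
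Lemma 3(i), (4) and $\mathbf E|X|^4\le u^2s^2$ yield
$$|V|\le\frac{C\theta\tau}\varepsilon,\qquad \mathbf EV\le\frac{\tau^2s^2}{2\rho^2}+C\theta n\tau^2,\qquad \mathbf EV^2\le\frac{\tau^2w^2}{\rho^2}+\frac{C\theta\tau^2}\varepsilon .$$
In particular $|2LV|\le C\theta$, so a second-order expansion gives
$$\log\mathbf Ee^{2LV}\le Ln\tau^2\Big(\frac{s^2/n+2\varepsilon w^2}{\rho^2}+C\theta\Big)\le(1+C\theta)Ln\tau^2 .$$
By Markov's inequality, $2\sum V\le1+(1+C\theta)(1+1/n)$, except with probability $e^{-L}$. Under $\mathrm G(K)$ we have $1/n\le\theta$, so the final value of $F$ is at most $2+C\theta$. With (7) and $\theta$ small enough,
$$|\hat\mu-\pi(B_{k_0})|\le(\sqrt3+C\theta)e^{C\theta}\hat r\le2\hat r .$$

Thus, with probability at least $1-5e^{-L}=1-\alpha$, the condition $\mathrm G(K)$ implies both this inequality and the regularity of $Q_{k_0}$. With at least the same probability, the implication holds for infinitely many $k_0$. Since $B_{k_0}\to A$ almost surely, regularity passes to $P$, where it implies $\mathrm G(1)$. Continuity of $\pi$ at $A$ finishes the proof. $\square$

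## 3 Size of the confidence sets

From now on, quantities without a hat belong to $P$.

**Theorem 4.** *There are absolute constants $c,C$ such that the following holds for $\alpha\le1/20$.*

*(i) Suppose that $P$ satisfies $\mathrm G(C)$ and that $\|\bar Z-A\|\le g/4$ with probability at least $0.9$. Then, with probability at least $3/4$, $\mathcal C_n$ is a ball of radius at most $Cr$.*

*(ii) Suppose that $P$ satisfies $\mathrm G(1)$. Then every $(1-\alpha)$-confidence set has diameter at least $c(\sqrt\varepsilon\,w+\varepsilon U)$ with probability at least $1/2$ under $P$. If it is a ball around an extrinsic sample mean, its radius is at least $cr$ with probability at least $1/2$.*

By the matrix Bernstein inequality, both assumptions of (i) follow from $\mathrm G(C)$ with $L$ replaced by $L+\log N$. Sharp conditions for spheres and projective spaces are given in the next two sections.

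For the proof we need a linearisation. Write
$$D=\bar Z-A,\quad \Delta=\hat\mu-\mu,\quad X_i=\mathcal LZ_i,\quad \bar X=\mathcal LD,\quad \hat X_i=\hat{\mathcal L}Z_i,\quad \kappa=\frac\sigma{\sqrt n}+\frac1n .$$
Let $\tilde\Gamma=n^{-1}\sum X_i\otimes X_i$ and $\operatorname{rms}(Y_i)=(n^{-1}\sum|Y_i|^2)^{1/2}$.

**Lemma 5.** *Let $g>0$.*

*(i) We have $\mathbf E\operatorname{rms}(DX_i)^2\le\kappa^2s^2$. If $T$ is a fixed real-linear map with $|T(Y)|\le|Y|$, then $\mathbf E|D\,T(\bar X)|\le3\kappa s/\sqrt n$.*

*(ii) Both $\mathbf E(\operatorname{tr}\tilde\Gamma-s^2)^2$ and $\mathbf E|\tilde\Gamma-\Gamma|^2$ are at most $u^2s^2/n$.*

*(iii) If $\hat g>0$, then $|\hat O(\Delta-\bar X)|\le2|D\bar X|/\hat g$ and*
$$\operatorname{rms}\big(\hat X_i-\hat O(X_i-\bar X)\big)\le R:=2\big(\hat\sigma|\Delta|+\operatorname{rms}(DX_i)\big)/\hat g .$$

*Proof.* Put $\zeta_i=Z_i-A$. Conditioning on $Z_1$ gives $\mathbf E|DX_1|^2\le(\sigma^2/n+1/n^2)s^2$. In $\sum_{i\ne j}\zeta_iT(X_j)$, terms with different index sets are orthogonal, so its mean square is at most $2n^2\sigma^2s^2$. Each $\zeta_iT(X_i)$ has variance at most $s^2$ and a mean of norm at most $\sigma s$. This proves (i).

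Part (ii) follows from $\mathbf E|X_1|^4\le u^2s^2$.

For (iii), (1) gives
$$[\bar Z,\bar X-\Delta]=[D,\bar X],\qquad [\bar Z,\hat{\mathcal L}H-\mathcal LH]=[\Delta,H]-[D,\mathcal LH].$$
Take $H=Z_i-\bar Z$ and apply the inequality in (1) at $\bar Z$. $\square$

*Proof of Theorem 4.* For (i), let $\mathcal G$ be the event that the sample satisfies $\mathrm G(K)$ and that $\hat g_l\ge g_l/2$ for all $l$. If $\|D\|\le g/4$, Weyl's inequality gives $\hat g_l\ge g_l/2$ and $\hat\sigma^2\le\sigma^2+g/4$. So $\mathbf P(\mathcal G)\ge0.9$ if $C$ is large. Below we use only this fact and $\mathrm G(1)$.

By Lemma 5 and Markov's inequality, with probability at least $0.99$,
$$\operatorname{rms}(X_i)\le Cs,\qquad \|\tilde\Gamma\|\le w^2+Cus/\sqrt n,\qquad \operatorname{rms}(DX_i)\le C\kappa s .$$
Lemma 5(iii) gives $\hat s\le\operatorname{rms}(X_i)+R$ and $\hat w\le\|\tilde\Gamma\|^{1/2}+R$. On $\mathcal G$ we also have $\hat U\le2U$, and hence $\hat r\le Cr+3\sqrt\varepsilon R$. By $\mathrm G(1)$, $\sqrt\varepsilon\kappa\le g/\sqrt n$. By Theorem 1, $|\Delta|\le2\hat r$ on $\mathcal G$, except with probability $\alpha$. Therefore $\hat r\le Cr+12\hat r/K$, and $K\ge24$ gives the claim.

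For (ii), let $\mathcal C$ be any $(1-\alpha)$-confidence set, and let $Q$ be a law with $\int(dP/dQ)\,dP\le e^{\varepsilon/10}$. For every extrinsic mean $\nu$ of $Q$, the Cauchy–Schwarz inequality gives
$$P^n(\nu\notin\mathcal C)\le(\alpha e^{L/10})^{1/2}\le0.3. \tag{8}$$
So $\mathcal C$ contains both $\mu$ and $\nu$ with probability at least $1/2$. If $Q$ has mean $A+\xi$ with $\|\xi\|\le g/2$, Lemma 2(i) shows that $|\nu-\mu|\ge|\mathcal L\xi|/2$.

We use two such laws. The first is a contamination in the manner of Bahadur and Savage (1956), namely $Q=(1-\varepsilon/20)P+(\varepsilon/20)\delta_{z_0}$. It has $\|\xi\|\le\varepsilon/20$ and $|\mathcal L\xi|\ge c\varepsilon U$. This suffices unless $w\ge\sqrt\varepsilon u$. In that case let $Y$ be a top unit eigenvector of $\Gamma$ and take
$$dQ=(1+f)\,dP,\qquad f(z)=\frac{\sqrt\varepsilon\,\langle Y,\mathcal Lz\rangle}{5w}.$$
Then $|f|\le1/5$ and $\int(1+f)^{-1}dP\le1+\varepsilon/20$. Moreover, $\|\xi\|\le\sigma\sqrt\varepsilon/5$ and $|\mathcal L\xi|\ge\sqrt\varepsilon w/5$. This proves the bound on the diameter.

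For balls around $\hat\mu$ we may now assume $s/\sqrt n\ge C_1(\sqrt\varepsilon w+\varepsilon u)$ with a large absolute constant $C_1$. The variable $|\bar X|^2$ has mean $s^2/n$ and variance at most
$$u^2s^2/n^3+2w^2s^2/n^2\le3C_1^{-2}(s^2/n)^2 .$$
Hence $|\bar X|^2\ge s^2/(2n)$ with probability at least $0.9$. By Lemma 5(i) and $\kappa\le g$, we also have $|D\,\Omega(\bar X)|\le30s/\sqrt n$ with probability at least $0.9$. Lemma 2(i) with $\xi=D$ and $Y=\bar X$ gives
$$|\bar X|^2\le\big(|\bar X|+2|D\,\Omega(\bar X)|\big)|\Delta| .$$
Thus $|\Delta|\ge cs/\sqrt n$ with probability at least $0.8$. The radius is at least $|\Delta|$ whenever the ball covers $\mu$, which proves the claim. $\square$

At a fixed level, the constant in the leading term can be made sharp.

**Theorem 6.** *For $0<\gamma<\alpha<1$ there is a constant $K'$, depending only on $\alpha$ and $\gamma$, with the following property. Let $\hat q$ be the $(1-\alpha+\gamma)$-quantile of the norm of a centred Gaussian vector with covariance $\hat\Gamma$. If $K'\hat\kappa\hat U\le1$, take the closed ball around $\hat\mu$ of radius*
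$$\frac{\hat q+\gamma\hat s}{\sqrt n}+\frac{K'\hat U}n,$$
*and otherwise take $M$. This is a $(1-\alpha)$-confidence set for all $N,m,n$.*

*Proof.* Otherwise there is a sequence of counterexamples $(N,m,n,P)$ with $K'\to\infty$. As $\hat U\ge1$, necessarily $n\ge K'$. Apply Theorem 1 at the fixed level $\gamma/2$. Let $\mathcal A$ be the event that its conclusion holds while the present set fails to cover, so that $\mathbf P(\mathcal A)>\alpha-\gamma/2$. All orders below refer to this sequence and hold on $\mathcal A$.

We have $\hat\kappa=o(\hat g)$, so eventually $\mathrm G(K)$ holds. Hence $\kappa\le g$ and $K'\hat U/n<|\Delta|\le2\hat r$. It follows that
$$\hat U=o(\sqrt n\,\hat s),\qquad |\Delta|=O(\hat s/\sqrt n).$$
By (3), $|\Delta|=O(\hat\kappa\hat U)=o(1)$. From here on, the condition $K'\hat\kappa\hat U\le1$ is used only through
$$\hat\kappa=o(\hat g),\qquad \|\Delta\|=o(1),\qquad |\Delta|/g=o(u). \tag{9}$$

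We first pass from sample to population quantities. For a unit eigenvector $e$ of $A$ attaining $\sigma^2$, we have $\hat\sigma^2\ge\sigma^2-2\|De\|$ and $\|De\|=O_{\mathbf P}(\sigma/\sqrt n)$. Thus $\kappa=O_{\mathbf P}(\hat\kappa)=o_{\mathbf P}(\hat g)$. If $H$ attains $u$ and $\Omega=\Omega(\mathcal LH/u)$, then (1) gives
$$\hat u\,(1+2|D\Omega|)\ge\langle H,[\Omega,\hat\mu]\rangle\ge u-2|\Delta|/g .$$
As $\mathbf E|D\Omega|^2\le1$, this shows $u=O_{\mathbf P}(\hat u)$.

Every $Y$ which is mixed with respect to $A$ satisfies $|Y-\hat OY|\le4\|\Delta\|\,|Y|$. Lemma 5 therefore yields $\operatorname{rms}(\hat X_i-X_i)=o(\hat s)+o_{\mathbf P}(s)$. Consequently $\hat s=O_{\mathbf P}(s)$ and $u=o_{\mathbf P}(\sqrt n\,s)$. Since $u$ and $s$ are deterministic and $\mathbf P(\mathcal A)$ is bounded away from zero, $u=o(\sqrt n\,s)$. Using Lemma 5 again, together with $|\Delta-\hat O\Delta|\le\|\Delta\|\,|\Delta|$, we find that
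$$\sqrt n\,|\Delta-\bar X|,\qquad \operatorname{rms}(\hat X_i-X_i),\qquad |\hat s-s|$$
are all $o_{\mathbf P}(s)$.

Next we compare quantiles. Let $\xi_i$ be independent standard normal variables. Given the data, $n^{-1/2}\sum\xi_i\hat X_i$ and $n^{-1/2}\sum\xi_iX_i$ have covariances $\hat\Gamma$ and $\tilde\Gamma$, and their $L^2$ distance is $o_{\mathbf P}(s)$. Represent the squared Gaussian norms for $\tilde\Gamma$ and $\Gamma$ as sums of the same $\xi_j^2$, weighted by the ordered eigenvalues. By Lemma 5(ii) and the Wielandt–Hoffman inequality, their conditional $L^2$ distance is $o_{\mathbf P}(s^2)$. Hence $\hat q\ge q-o_{\mathbf P}(s)$, where $q$ is the $(1-\alpha+3\gamma/4)$-quantile for $\Gamma$. Therefore
$$\mathbf P(\mathcal A)\le\mathbf P\big(\sqrt n|\bar X|>q+\gamma s/2\big)+o(1).$$

Let $\phi$ increase smoothly from $0$ to $1$ on $[1/4,1/2]$ and be constant on either side. The function $x\mapsto\phi((|x|-q)/(\gamma s))$ has third derivative of norm at most $C(\gamma s)^{-3}$ in every dimension. Lindeberg's replacement of the $X_i$ by Gaussian vectors changes its expectation at $\sqrt n\bar X$ by at most $C\gamma^{-3}u/(\sqrt n\,s)=o(1)$. Thus $\mathbf P(\mathcal A)\le\alpha-3\gamma/4+o(1)$, a contradiction. $\square$

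**Remark.** Let $\gamma$ tend to zero with $n$ so slowly that $K'=o(\sqrt n)$. The sets remain valid for every $n$. For each fixed $P$ with $g>0$, their radius times $\sqrt n$ converges to the Gaussian $(1-\alpha)$-quantile for $\Gamma$, as it does for the asymptotic ball. For a bounded scalar mean, finite-sample validity and efficiency were combined by Romano and Wolf (2000).

## 4 Confidence sets for directional data

In this section the data lie on $S^k\subset\mathbb R^{k+1}$, $k\ge1$. Write $R=\|\mathbf EZ_1\|$, $\hat R=\|\bar Z\|$ and $\hat\mu=\bar Z/\hat R$. Let $\hat S$ be the sample second moment matrix of the components of the $Z_i$ orthogonal to $\hat\mu$.

**Corollary 7.** *(i) If $\hat R\ge K\sqrt\varepsilon$, take the cap*
$$\Big\{x\in S^k:\ \|x-\hat\mu\|\le\frac2{\hat R}\Big(\frac{\operatorname{tr}\hat S+2L\|\hat S\|}n+2K^2\varepsilon^2\Big)^{1/2}\Big\},$$
*and otherwise take $S^k$. This is a $(1-\alpha)$-confidence set.*

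*(ii) Let $\alpha\le1/20$. If $nR^2\ge CL$, both conclusions of Theorem 4 hold on $S^k$, with $U=1/R$ and $\Gamma=S/R^2$, where $S$ is the population version of $\hat S$. If $nR^2\le L/10$, there is a law with the same Euclidean mean under which every $(1-\alpha)$-confidence set contains two antipodal points with probability at least $1/2$.*

*Proof.* Choose anticommuting Hermitian matrices $E_1,\dots,E_{k+1}$ with $E_i^2=I$, of some size $N=2m$, and put $\iota(x)=(I+\sum x_iE_i)/2$. Its eigenvalues are $(1\pm\|x\|)/2$, each with multiplicity $m$. Hence $\iota(S^k)\subset M$,
$$\pi(\iota(x))=\iota(x/\|x\|),\qquad |\iota(x)-\iota(y)|^2=\tfrac m2\|x-y\|^2 .$$
Moreover $g=R$, $\sigma\le1/2$ and $U^2=m/R^2$. Part (i) is Theorem 1 after cancelling the factor $m/2$.

For (ii), Chebyshev's inequality verifies the assumptions of Theorem 4(i). In the proof of Theorem 4(ii), take $z_0=\iota(z)$ with $z\perp\mu$. It again satisfies $|\mathcal Lz_0|^2=U^2/2$, and all alternatives are then supported on the sphere. For the last claim, put masses $(1\pm R)/2$ on two antipodal points, and apply (8) with $Q$ uniform on them. Here $\int(dP/dQ)\,dP=1+R^2$. $\square$

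Theorem 6 transfers in the same way, under the condition $\hat R\ge K'/\sqrt n$. This condition implies (9), because now $\|\Delta\|=|\Delta|/\sqrt N$ and $u\ge\sqrt N/g$.

## 5 Confidence sets for data on projective spaces

Let $m=1$, so that $Z_i=x_ix_i^*$ for unit vectors $x_i$, and let $g=\lambda_1-\lambda_2>0$. Put
$$\varphi_j=(\lambda_1-\lambda_j)\log\frac{\lambda_1}{\lambda_j},\qquad n_*=\max\Big\{\frac{\lambda_1L}{g^2},\ \max_{j\ge2}\frac{\log j}{\varphi_j}\Big\},$$
with $\varphi_j=\infty$ if $\lambda_j=0$.

**Theorem 8.** *There are absolute constants $c,C,C_0$ such that, for $\alpha\le1/20$ and every such spectrum, the following holds.*

*(i) If $n\ge C_0n_*$, then under every law whose mean has this spectrum, $\mathcal C_n$ is a ball of radius at most $Cr$ with probability at least $3/4$. Here $r\le C\sqrt{n_*/n}$, and the lower bound of Theorem 4(ii) applies.*

*(ii) If $n\le cn_*$, then for every $(1-\alpha)$-confidence set there is a law whose mean has this spectrum and under which the set has the full diameter $\sqrt2$ of $M$ with probability at least $0.4$.*

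For the proof, we need two inequalities from Tropp (2015, Theorems 7.3.1 and 5.1.1). Let $S$ be a sum of independent random matrices of operator norm at most one.

- *Bernstein.* Suppose the summands are centred, $\mathbf ESS^*\preceq V_1$ and $\mathbf ES^*S\preceq V_2$. With $v=\max(\|V_1\|,\|V_2\|)$ and $y\ge\sqrt v+1/3$,
$$\mathbf P(\|S\|\ge y)\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}v\exp\Big(-\frac{y^2/2}{v+y/3}\Big).$$
- *Chernoff.* Suppose the summands are positive semidefinite of size $d$, and $\|\mathbf ES\|\le a\le y$. Then $\mathbf P(\|S\|\ge y)\le d(ea/y)^y$.

*Proof of Theorem 8.* For (i), the bound $\sigma^2\le\lambda_1$ and (3) give $\mathrm G(1)$ and the bound on $r$. By the proof of Theorem 4(i), it suffices to show $\mathbf P(\mathcal G)\ge0.9$. The main task is to bound $\hat\lambda_2$. We work in an eigenbasis of $A$ and discard coordinates with $\lambda_j=0$, which vanish almost surely.

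*Large eigenvalues.* For $t=g,2g,4g,\dots$ with $t\le\lambda_1$, let
$$J_t=\{j:\lambda_j>e^{-16}\lambda_1,\ t\le\lambda_1-\lambda_j<2t\},$$
and let $F_t$ be the projection onto these coordinates. On $J_t$ we have $\varphi_j\le Ct^2/\lambda_1$, so $\log|J_t|\le Cn_*t^2/\lambda_1$. For nonempty $J_t$, apply Bernstein's inequality to $S=nDF_t$, with $V_1=\mathbf ESS^*$ and $V_2=n\lambda_1F_t$. Then $v=n\lambda_1$ and $\operatorname{tr}V_1\le\operatorname{tr}V_2$, whence
$$\mathbf P(\|DF_t\|\ge t/100)\le8|J_t|\exp(-cnt^2/\lambda_1).$$
For large $C_0$, these probabilities sum to at most $0.01$.

*Small eigenvalues.* For $k\ge4$, let $I_k=\{j:2^k\le\log(\lambda_1/\lambda_j)<2^{k+1}\}$, so that $\log|I_k|\le2^{k+1}n_*\lambda_1$. Let $x_{ik}$ be the part of $x_i$ in these coordinates, and set
$$q_{ik}=\|x_{ik}\|^2+2^{-k},\qquad S_k=\sum_ix_{ik}x_{ik}^*/q_{ik}.$$
The summands have norm at most one, and $\|\mathbf ES_k\|\le2^ke^{-2^k}n\lambda_1$. Chernoff's inequality gives
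$$\mathbf P(\|S_k\|\ge n\lambda_1/20)\le|I_k|\exp(-2^kn\lambda_1/40).$$
These probabilities also sum to at most $0.01$. Let $y_*$ be supported on $\bigcup_kI_k$. Since $\sum_kq_{ik}\le2$, the Cauchy–Schwarz inequality gives $|y_*^*x_i|^2\le2\sum_k|y_*^*x_{ik}|^2/q_{ik}$. Outside the exceptional events, summing over $i$ yields
$$y_*^*\bar Zy_*\le\lambda_1\|y_*\|^2/10 .$$

*Combining the two ranges.* Decompose a unit vector $y\perp e_1$ as $y=y_*+\sum_ty_t$ with $y_t=F_ty$, and put $y_{\ge t}=y_*+\sum_{t'\ge t}y_{t'}$. Then
$$\begin{aligned}y^*Dy&\le y_*^*\bar Zy_*+2\sum_t\|Dy_t\|\,\|y_{\ge t}\|\le\frac{\lambda_1}{10}\|y_*\|^2+\frac1{50}\sum_tt\|y_{\ge t}\|^2\\&\le0.14\,\lambda_1\|y_*\|^2+\frac1{25}\sum_tt\|y_t\|^2\le\frac14\,y^*(\lambda_1I-A)y .\end{aligned}$$
By the Courant–Fischer theorem, $\hat\lambda_2\le\lambda_1-3g/4$. By Chebyshev's inequality, $\hat\lambda_1\ge e_1^*\bar Ze_1\ge\lambda_1-g/4$ with probability at least $0.99$. On these events $\hat g\ge g/2$ and $\hat\sigma^2\le\hat\lambda_1\le\lambda_1+\hat g$. For large $C_0$ this implies $\mathrm G(K)$, so $\mathcal G$ occurs.

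For (ii), let $P_1$ give mass $\lambda_j$ to the $j$-th coordinate axis. Suppose first that $n\le\lambda_1L/(10g^2)$. Let $Q$ arise by averaging the first two masses. Then the second axis is an extrinsic mean of $Q$, and $\int(dP_1/dQ)\,dP_1\le1+g^2/\lambda_1$. By (8), the confidence set contains the first two axes with probability at least $1/2$.

Since $\varphi_j\ge g^2/\lambda_1$, for small $c$ the only other case is that $n\varphi_j\le\frac14\log j$ for some $j\ge16$. For $i\le j$, let $P_i$ arise from $P_1$ by exchanging masses $1$ and $i$. Its Kullback–Leibler divergence from $P_1$ is $\varphi_i\le\varphi_j$. By Fano's inequality, every estimator of $i$ has average error probability at least
$$1-\frac{n\varphi_j+\log2}{\log j}\ge\frac12 .$$
A confidence set which covers the mean and contains only one coordinate axis identifies $i$. Hence, under some $P_i$, it contains two coordinate axes with probability at least $1/2-\alpha$. $\square$

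## 6 Application to shape spaces

Kendall's space of planar shapes with $N+1$ landmarks is $\mathbb C\mathrm P^{N-1}$, and its extrinsic mean is the full Procrustes mean. Theorems 1 and 8 thus apply with constants independent of the number of landmarks. The projective shape spaces considered by Hotz and Kelma (2016) are products of $q$ real projective spaces. Using level $\alpha/q$ in each factor only adds $\log q$ to $L$.

To illustrate the gain, fix $\alpha\le1/20$ and let $x=(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_N})$ have independent fair signs, where $\lambda$ is proportional to $(2+N^{-1/2},2,1,\dots,1)$. Then $g\asymp N^{-3/2}$, $\sigma^2\asymp1/N$ and $n_*\asymp N^2$. The nonzero eigenvalues of $\Gamma$ are $2\lambda_1\lambda_j/(\lambda_1-\lambda_j)^2$, $j\ge2$, so $s^2\asymp w^2\asymp N$. Inserting these values in the respective bounds gives the following orders.

| Construction | Sample size required | Radius |
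|---|---|---|
| Frobenius ball (Chebyshev or empirical Bernstein) with the Davis–Kahan bound | $N^3$ | $\sqrt{N^3/n}$ |
| Operator-norm Bernstein ball with the Davis–Kahan bound, even with known variance | $N^2\log N$ | $\sqrt{N^2\log N/n}$ |
| Theorem 1 | $N^2$ | $\sqrt{N/n}$ |

A chi-square ellipsoid for $A$ has of order $N^2$ degrees of freedom here. Even asymptotically, its projection therefore has radius of order $wN/\sqrt n\asymp\sqrt{N^3/n}$.

## 7 Discussion and outlook

A gap of order $\hat\sigma\sqrt{L/n}+L/n$ between sample eigenvalues is enough to justify a confidence ball based on the estimated asymptotic covariance, in any dimension and for any distribution. Beyond a constant factor, which at a fixed level can be brought close to one, finite-sample validity costs a term of order $UL/n$ that no confidence set can avoid.

We have not computed numerical values for $K$ and $K'$. They enter only the conditions for reporting a ball and the terms of order $1/n$, but good values would be needed in practice. The term $s/\sqrt n$ is shown to be necessary only for balls around the extrinsic sample mean, whereas the other two terms are necessary for all confidence sets. The optimal threshold sample size for general Grassmann manifolds remains open, as does an extension to arbitrary closed subsets of spheres.
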